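# TWO CONTROLS CAN GENERATE THE ENTIRE BOULIGAND GENERALIZED DIFFERENTIAL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For obstacle problems with a monotone control operator, two Bouligand generalized derivatives are known, and both solve Dirichlet problems. We ask what else can occur with finitely many controls, for the Laplacian in dimension at least two. One control yields at most two derivatives. In contrast, every compact subset of the domain with empty interior is the contact set of a smooth problem with two linear positive controls whose differential contains all relaxed Dirichlet problems with a measure on that set. For $C^2$ obstacles and finite dimensional spaces of continuous loads, we determine exactly which capacitary measures can arise, and two controls suffice for each of them. In a planar example, the differential is a continuum in which only the two known elements solve Dirichlet problems. The constructions also give a sharp lower bound for approximating derivatives in finite dimensional spaces.

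**Key words.** obstacle problem, Bouligand generalized differential, finite dimensional controls, capacitary measures, γ-convergence, Baire category

**AMS subject classifications.** 49J40, 49J52, 35J86, 35B27, 31B15

## 1. Introduction

We study the solution operator $S\colon\mathbb R^n\to H_0^1(\Omega)$, $u\mapsto y$, of the obstacle problem

$$
\text{Find } y\in K_\psi,\qquad \langle-\Delta y-f(u),z-y\rangle\ge0\quad\text{for all }z\in K_\psi. \tag{1.1}
$$

Throughout, $\Omega\subset\mathbb R^d$ is a bounded open set, $d\ge2$, and $K_\psi=\{z\in H_0^1(\Omega):z\ge\psi\text{ q.e.}\}$ is nonempty. The map $f\colon\mathbb R^n\to H^{-1}(\Omega)$ is Lipschitz, $C^1$ and monotone, i.e., order preserving. The main case is $f(u)=\sum_iu_ig_i$ with $g_i\ge0$. We write $A(u)$, $A_s(u)$ and $I(u)=\Omega\setminus A(u)$ for the active, strictly active and inactive sets. For a quasi-open set $D$, let $G_D$ be the solution operator of the Poisson equation in $H_0^1(D)$.

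Rauls and Ulbrich [12] proved that $G_{I(u)}f'(u)$ belongs to the Bouligand generalized differential $\partial_BS(u)$. In [13], they added the element $G_{\Omega\setminus A_s(u)}f'(u)$. Both even lie in the strong differential $\partial_B^sS(u)$, see Definition 1.3. An informal remark in [12, Sect. 1] associates the other elements with intermediate sets.

Limits of Dirichlet problems need not be Dirichlet problems, however. Let $\mathcal M_0$ be the set of $[0,\infty]$-valued Borel measures on $\Omega$ that vanish on sets of capacity zero. For $\mu\in\mathcal M_0$, define $v=G_\mu\xi\in H_0^1(\Omega)\cap L^2_\mu$ by the relaxed Dirichlet problem

$$
\int_\Omega\nabla v\cdot\nabla z\,dx+\int_\Omega vz\,d\mu=\langle\xi,z\rangle\quad\text{for all }z\in H_0^1(\Omega)\cap L^2_\mu. \tag{1.2}
$$

Sets $D_k$ *γ-converge* to $\mu$ if $G_{D_k}\to G_\mu$ in the weak operator topology. When all of $H^{-1}(\Omega)$ is available as control space, finely perforated inactive sets can be prescribed, and such limits do occur [14]. One might hope that a few smooth controls exclude them. The following special case of Theorem 5.1 shows that they do not.

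**Theorem 1.1.** *Let $\Gamma\subset\Omega$ be compact with empty interior. There are $\psi,g_1,g_2\in C^\infty(\mathbb R^d)$ with $g_1,g_2>0$ such that, for $f(u)=u_1g_1+u_2g_2$, we have $A(0)=\Gamma$, $A_s(0)=\emptyset$ and*

$$
\begin{aligned}
\partial_BS(0)&=\{G_\mu f:\mu\in\mathcal M_0,\ \mu(\Omega\setminus\Gamma)=0\},\\
\partial_B^sS(0)&=\{G_Df:D\text{ quasi-open},\ \Omega\setminus\Gamma\subset D\subset\Omega\}.
\end{aligned}
$$

*Distinct operators $G_\mu$ give distinct elements $G_\mu f$.*

Finite dimensionality does impose a restriction, which can be identified exactly.

**Theorem 1.2.** *For $\mu\in\mathcal M_0$ and $w=G_\mu1$, the following are equivalent.*

*a) The set $\operatorname{supp}w\cap\operatorname{supp}(1+\Delta w)$ has empty interior.*

*b) There are an obstacle $\psi\in C^2(\Omega)$ and a sequence of loads in a finite dimensional subspace of $C(\overline\Omega)$ whose inactive sets γ-converge to $\mu$.*

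*c) There are $\psi\in C^\infty(\mathbb R^d)$, an affine monotone $f\colon\mathbb R^2\to C^\infty(\mathbb R^d)$ and Gâteaux points $u_k\to0$ of $S$ such that $I(u_k)$ γ-converges to $\mu$.*

For a Radon measure, a) says that $\operatorname{supp}\mu$ has empty interior. Thus two controls can produce Lebesgue measure on a fat Cantor set. The volume term $c\,dx$, $c>0$, of Cioranescu and Murat [5] cannot be produced by any family as in b).

The closest earlier work is that of Rauls and Wachsmuth [14]. For $f=\operatorname{id}$ on $H^{-1}(\Omega)$, they characterize the strong differential and, under regularity assumptions, the weak one. Their formulas are the ones that Theorem 1.1 attains with two controls. Both [12] and [14] point out the difficulty of describing the whole differential when $f$ has smaller range. The characterization for discrete problems in [10] likewise needs surjectivity of $f'$. The weak differential is used as a Newton derivative in [3, 4] and is related to penalization in [1]. To the best of our knowledge, no earlier example exhibits a genuinely relaxed derivative with finitely many controls. Our results describe what can occur for suitable data. They do not compute $\partial_BS$ for arbitrary given data.

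Section 2 collects properties of relaxed Dirichlet problems. Section 3 describes derivatives as solutions of a dual linear program, and section 4 shows how to select among these solutions. Section 5 contains the main result, the lower bound and the planar example. Section 6 establishes sharpness and proves Theorem 1.2.

**The Bouligand generalized differentials.** Let $D_S$ be the set of points where $S$ is Gâteaux differentiable. By [12, Thm. 5.3, Lem. 3.7], it is dense, and

$$
S'(u)=G_{I(u)}f'(u)\quad\text{for }u\in D_S. \tag{1.3}
$$

**Definition 1.3.** *The set $\partial_BS(u)$ consists of all limits of $S'(u_k)$ in the weak operator topology, where $D_S\ni u_k\to u$. The set $\partial_B^sS(u)$ consists of all such limits in the strong operator topology.*

## 2. Fundamentals of relaxed Dirichlet problems

### 2.1. Torsion functions

We use $(v,z)=\int\nabla v\cdot\nabla z\,dx$ on $H_0^1(\Omega)$, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_{-1}$. Functions are identified with their quasi-continuous Borel representatives. A nonnegative $\nu\in H^{-1}(\Omega)$ is a Radon measure in $\mathcal M_0$, and $\langle\nu,z\rangle=\int z\,d\nu$. For Borel sets $E$,

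$$
\|\nu|_E\|_{-1}^2\le\int_EG_\Omega\nu\,d\nu\le\|\nu\|_{-1}^2. \tag{2.1}
$$

Let $\infty_P$ be the measure that is infinite on sets meeting $P$ in positive capacity and zero otherwise. Then $G_D=G_{\infty_{\Omega\setminus D}}$. Put

$$
W=\{w\in H_0^1(\Omega):w\ge0,\ \sigma_w:=1+\Delta w\ge0\},\qquad w_\mu=G_\mu1.
$$

Since $\int w\,dx-\|w\|^2=\langle\sigma_w,w\rangle\ge0$, the closed convex set $W$ is bounded. We give it the weak topology, which is compact and agrees with the $L^2$ topology. We need two known facts, see [8, Sects. 2–4] and [14, Sect. 3].

* If $\xi\ge0$ and $\mu\le\mu'$, then $0\le G_{\mu'}\xi\le G_\mu\xi\le G_\Omega\xi$.
* Every $w\in W$ equals $w_\mu$ for some $\mu\in\mathcal M_0$, and $R_w:=G_\mu$ depends only on $w$. Moreover, $w_k\to w$ in $W$ if and only if $R_{w_k}\to R_w$ in the weak operator topology.

In particular, $0\le w\le b:=\|G_\Omega1\|_\infty$ on $W$. We set $W_0=\{w\in W:\langle\sigma_w,w\rangle=0\}$.

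**Lemma 2.1.** *a) If $v=G_\mu\xi\ge0$, $\xi\le\xi'$ and $0\le\xi'\in H^{-1}(\Omega)$, then $-\Delta v\le\xi'$.*

*b) For open $I\subset\Omega$, we have $\sigma_{w_\mu}(I)=0$ if and only if $\mu(I)=0$.*

*c) $W_0=\{G_D1:D\text{ quasi-open}\}$, and $w=G_{\{w>0\}}1$ for $w\in W_0$. Furthermore,*

$$
\|w-\bar w\|^2\le\langle1-2\sigma_{\bar w},\bar w-w\rangle\quad\text{for }\bar w\in W_0,\ w\in W. \tag{2.2}
$$

*Proof.* a) For $0\le\varphi\in C_c^\infty(\Omega)$, test (1.2) with $\min(\varphi,v/\varepsilon)$. This gives $\int_{\{v>\varepsilon\varphi\}}\nabla v\cdot\nabla\varphi\,dx\le\langle\xi',\varphi\rangle$. Let $\varepsilon\downarrow0$.

b) Let $w=w_\mu$. If $\mu(I)=0$, test with $C_c^\infty(I)$. If $\sigma_w(I)=0$, then $w$ is smooth and positive in $I$. Testing with $w\varphi$ gives $\int w^2\varphi\,d\mu=0$ for all $\varphi\in C_c^\infty(I)$.

c) Clearly $G_D1\in W_0$. If $w\in W_0$ and $D=\{w>0\}$, then $\sigma_w(D)=0$ and $w\in H_0^1(D)$, so $w=G_D1$. The right-hand side of (2.2) minus the left-hand side equals $\int w\,dx-\|w\|^2\ge0$. ∎

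### 2.2. Density of Dirichlet problems

For disjoint open sets $I,O\subset\Omega$, define the compact convex set

$$
F(I,O)=\{w\in W:\sigma_w(I)=0,\ w=0\text{ in }O\}.
$$

By Lemma 2.1, its elements in $W_0$ are the functions $G_D1$ with $I\subset D\subset\Omega\setminus O$. The next lemma is a constrained version of the density theorem of Dal Maso and Mosco [9]. The proof adapts Lindenstrauss' extreme point argument [11].

**Lemma 2.2.** *The set $F(I,O)\cap W_0$ is dense in $F(I,O)$.*

*Proof.* Fix $\bar w\in F(I,O)$ and $\xi_1,\dots,\xi_m\in H^{-1}(\Omega)$. Let $w=w_\mu$ be an extreme point of

$$
\{v\in F(I,O):\langle\xi_i,v-\bar w\rangle=0,\ i=1,\dots,m\}.
$$

It suffices to show $w\in W_0$. Otherwise, $\sigma=\sigma_w$ charges $\{w>\delta\}$ for some $0<\delta<b$. Since $d\ge2$, the measure $\sigma$ has no atoms. Choose disjoint Borel sets $E_0,\dots,E_m\subset\{w>\delta\}$ of positive $\sigma$-measure, and put $\sigma_i=\sigma|_{E_i}$, $p_i=G_\mu\sigma_i$ and $c=b/\delta$.

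We have $0\le p_i\le G_\Omega\sigma\le b$, so $z=(p_i-cw)_+$ vanishes q.e. on $E_i$. Testing with $z$ gives $\|z\|^2\le\langle\sigma_i-c,z\rangle\le0$. Hence $cw-p_i=G_\mu(c-\sigma_i)\ge0$. Lemma 2.1 a), applied to this function and to $p_i$, yields

$$
0\le p_i\le cw,\qquad-\sigma\le\Delta p_i\le c\sigma.
$$

Thus $w\pm\tau p\in F(I,O)$ for each $p\in\operatorname{span}\{p_i\}$ and all small $\tau>0$.

The $p_i$ are linearly independent. Indeed, if $\sum a_ip_i=0$, testing with $w\varphi$, $\varphi\in C_c^\infty(\Omega)$, gives $\sum a_iw\sigma_i=0$. Some nonzero $p$ in their span is therefore annihilated by $\xi_1,\dots,\xi_m$. This contradicts extremality. ∎

## 3. A dual description of the derivatives

Let $y$ solve the obstacle problem with $\psi\in C^2(\Omega)$ and load $\xi\in C(\overline\Omega)$. The Lewy–Stampacchia inequality [15, Chap. 5], applied on interior balls, gives

$$
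0\le\Lambda:=-\Delta y-\xi\le|\xi+\Delta\psi|. \tag{3.1}
$$

Thus $y$ is continuous in $\Omega$, and $\Lambda$ vanishes on the open set $\{y>\psi\}$.

Fix $\psi_0\in C^\infty(\mathbb R^d)$ with $\psi_0\le0$. For $(\phi,\xi)\in H_0^1(\Omega)\times H^{-1}(\Omega)$, let $M(\phi,\xi)$ be the set of minimizers over $W$ of

$$
\mathcal E_{\phi,\xi}(w)=\int|\psi_0|\,d\sigma_w+\langle\sigma_w,\phi\rangle-\langle\xi,w\rangle.
$$

This is the classical dual of the problem of finding a least superharmonic majorant. The functional is lower semicontinuous, and it is finite at $G_\Omega1$. We repeatedly use the following consequence of compactness.

**(S)** If a lower semicontinuous function on a compact space has a finite minimum and all its minimizers lie in an open set, then they remain in that set under uniformly small continuous perturbations.

In particular, for open $V\subset W$, the condition $M(\phi,\xi)\subset V$ is open in $(\phi,\xi)$.

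**Lemma 3.1.** *Let $0\le\phi\in C^\infty(\mathbb R^d)\cap H_0^1(\Omega)$, $\psi=\psi_0-\phi$ and $\xi\in C(\overline\Omega)$. Let $y$ be the corresponding solution.*

*a) $G_{\{y>\psi\}}1\in M(\phi,\xi)$.*

*b) If $\xi\le0$ and $\xi\psi=0$ in $\Omega$, then $y=0$ and $M(\phi,\xi)=F(\{\psi<0\},\{\xi<0\})$.*

*c) Suppose all maximizers of $\ell\in H^{-1}(\Omega)$ on $M(\phi,\xi)$ lie in an open set $V\subset W$. Then $M(\phi,\xi+\tau\ell)\subset V$ for all small $\tau>0$.*

*Proof.* For $w\in W$, we have $\int y\,dx=\langle\sigma_w,y\rangle+\langle\xi+\Lambda,w\rangle$. Hence

$$
\mathcal E_{\phi,\xi}(w)+\int y\,dx=\int(y-\psi)\,d\sigma_w+\langle\Lambda,w\rangle.
$$

Both terms on the right are nonnegative, and both vanish at $G_{\{y>\psi\}}1$. This proves a). It also proves b), where $y=0$ and $\Lambda=-\xi$.

For c), let $w_\tau\in M(\phi,\xi+\tau\ell)$ and $v\in M(\phi,\xi)$. Their minimality gives $\langle\ell,w_\tau\rangle\ge\langle\ell,v\rangle$. By (S), all accumulation points of $w_\tau$ as $\tau\downarrow0$ lie in $M(\phi,\xi)$. They maximize $\ell$ there and so belong to $V$. ∎

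For $n=2$, put $e=(\frac12,\frac12)$ and $w(u)=G_{I(u)}1$. Let $\mathcal W$ be the set of limits in $W$ of sequences $w(u_k)$ with $D_S\ni u_k\to0$.

**Lemma 3.2.** *Let $\psi$ be as in Lemma 3.1. Suppose that $f$ takes values in $C(\overline\Omega)$ and $f'(u)e=1$ for all $u\in\mathbb R^2$.*

*a) The map $w\mapsto R_wf'(0)$ is injective. It maps $\mathcal W$ onto $\partial_BS(0)$ and $\mathcal W\cap W_0$ onto $\partial_B^sS(0)$.*

*b) $\mathcal W\subset M(\phi,f(0))$.*

*c) We have $w\in\mathcal W$ if, for each neighborhood $V$ of $w$, there are arbitrarily small $u$ with $M(\phi,f(u))\subset V$.*

*Proof.* Injectivity follows from $R_wf'(0)e=w$. The description of $\partial_BS(0)$ follows from (1.3) and compactness of $W$. Strong limits of $w(u_k)$ lie in $W_0$. Conversely, if $G_{D_k}\xi\rightharpoonup G_D\xi$, the convergence is strong because $\|G_{D_k}\xi\|^2=\langle\xi,G_{D_k}\xi\rangle\to\|G_D\xi\|^2$. Parts b) and c) follow from Lemma 3.1 a), (S) and density of $D_S$. ∎

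## 4. Selection of a derivative

**Assumption 4.1.** The sets $I,O\subset\Omega$ are open and disjoint, and $\Gamma=\Omega\setminus(I\cup O)$. The set $Z=\{x\in\Omega:\psi_0(x)=0\}$ contains $\Gamma\cup O$. Every open ball $B\subset\Omega$ centered on $\Gamma$ satisfies $\operatorname{cap}((B\cap Z)\setminus\Gamma)>0$.

For $\psi_0=0$, the last condition just says that $\Gamma$ has empty interior. Let $I_j=\{x:\operatorname{dist}(x,\mathbb R^d\setminus I)>1/j\}$, define $O_j$ likewise, and put

$$
F=F(I,O),\qquad F_j=F\big(I_j\cup(\Omega\setminus Z),O_j\big).
$$

The compact sets $F_j$ decrease to $F$.

For $\rho\in C_c^\infty(I\cup O)$, the functional $\Delta\rho$ is constant on $F$. On the slightly larger sets $F_j$, such functionals can nevertheless select any region of $F$. We will place the negative part of $\Delta\rho$ on a set of very small capacity, where the obstacle absorbs it. The analogous effect for measure data is known from [7].

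**Proposition 4.2.** *Let Assumption 4.1 hold, and let $V\subset W$ be open with $V\cap F\ne\emptyset$. There is $c\in\mathbb R$ such that, for all large $j$, some $\rho_j\in C_c^\infty(I\cup O)$ has the property that all maximizers of $\Delta\rho_j-c$ on $F_j$ lie in $V$.*

*Proof. Step 1: a positive source on $\Gamma$.* By Lemma 2.2, there are $\bar w\in F\cap W_0$ and $\varepsilon>0$ with $\{w\in W:\|w-\bar w\|\le2\varepsilon\}\subset V$. By (2.2), every functional within $H^{-1}$ distance $2\varepsilon$ of $1-2\sigma_{\bar w}$ has all its maximizers on $F$ in $V$.

Choose $\xi\in C_c^\infty(\Omega)$ within distance $\varepsilon$ of $1-2\sigma_{\bar w}$. Set

$$
c=\|\xi\|_\infty,\qquad p=G_I(\xi+c),\qquad\nu_0=\xi+c+\Delta p.
$$

Then $\nu_0(I)=0$, and $\nu_0\ge0$ by Lemma 2.1 a). For $w\in F$, we have $(p,w)=\int p\,dx$ and $w=0$ q.e. in $O$. Thus $\nu_0|_\Gamma-c$ and $\xi$ differ on $F$ by a constant. By (2.1), there is a restriction $\nu$ of $\nu_0$ to a compact subset of $\Gamma$ with $\|\nu-\nu_0|_\Gamma\|_{-1}\le\varepsilon$. Consequently,

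$$
\text{all maximizers of }\nu-c\text{ on }F\text{ lie in }V. \tag{4.1}
$$

Fix one such maximizer $v$. In Steps 2–4, the index $j$ is fixed.

*Step 2: a continuous competitor.* The Green potential of $\sigma_v$ is bounded. By Lusin's theorem and (2.1), there is a compact $C\subset\Omega$ such that the restriction of this potential to $C$ is continuous and $\|\sigma_v|_{\Omega\setminus C}\|_{-1}\le1/j$.

The potentials of $\sigma_v|_C$ and $\sigma_v|_{\Omega\setminus C}$ are lower semicontinuous, so each has a continuous restriction to $C$. By the Evans–Vasilesco continuity principle [2, Sect. 4.5], a Green potential whose restriction to the support of its measure is finite and continuous is continuous everywhere. Hence $G_\Omega(\sigma_v|_C)$ is continuous in $\Omega$. Put

$$
\Omega_j=\Omega\setminus\overline{O_j},\qquad\hat v=G_{\Omega_j}(1-\sigma_v|_C).
$$

Since $v=G_{\Omega_j}(1-\sigma_v)$, we have $\hat v\ge v\ge0$ and $\|\hat v-v\|\le1/j$. Lemma 2.1 a) and $I\subset\Omega_j$ give $\hat v\in F(I,O_j)$. Moreover, $\hat v$ is continuous in $\Omega_j\supset\Gamma$, because there it differs from $G_\Omega(1-\sigma_v|_C)$ by a harmonic function.

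*Step 3: moving the source off $\Gamma$.* Choose $0<\delta<1/j$ so small that each ball $B_\delta(x)$ with $x\in\operatorname{supp}\nu$ is relatively compact in $\Omega_j$, and $\hat v$ oscillates on it by at most $1/j$. Partition $\operatorname{supp}\nu$ into finitely many nonempty Borel sets of diameter less than $\delta$. Let $m_i$ be their masses, and pick a point $x_i$ in each.

By Assumption 4.1 and countable subadditivity, there is $a_i\in B_\delta(x_i)\setminus\Gamma$ such that $Z$ meets every neighborhood of $a_i$ in positive capacity. Fix a ball $B_i$ centered at $a_i$ with $\overline{B_i}\subset B_\delta(x_i)\setminus\Gamma$. For $r>0$ smaller than half of each radius, let

$$
P_i=Z\cap\overline{B_r(a_i)},\qquad P=\bigcup_iP_i.
$$

Let $\alpha_i$ be the capacitary measure of $P_i$, rescaled to mass $m_i$, and define

$$
\rho=\sum_iG_{B_i}\alpha_i,\qquad\beta_i=\alpha_i+\Delta G_{B_i}\alpha_i.
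$$

Then $\Delta\rho=\beta-\alpha$ with $\beta=\sum\beta_i$ and $\alpha=\sum\alpha_i$. By Lemma 2.1 a), $\beta_i$ is a nonnegative measure on $\partial B_i$. Its mass is $m_i$, since $G_{B_i}\alpha_i$ has compact support. Therefore

$$
|\langle\beta-\nu,\hat v\rangle|\le\nu(\Omega)/j. \tag{4.2}
$$

For $z\in H_0^1(\Omega)$, we have $\langle\beta_i,z\rangle=\langle\alpha_i,z-G_{B_i}(-\Delta z)\rangle$. The function in the last pairing is harmonic in $B_i$ and has norm at most $\|z\|$. Interior estimates show that $\|\beta\|_{-1}$ stays bounded as $r\downarrow0$.

*Step 4: absorbing the negative part.* Write $\hat v=w_\mu$ and let $v^r=w_{\mu+\infty_P}$. Then $0\le v^r\le\hat v$ and $\langle\alpha,v^r\rangle=0$. Since $\mu(I)=0$ and $P\subset Z\setminus I_j$, Lemma 2.1 b) gives $v^r\in F_j$.

In the Hilbert space $H_0^1(\Omega)\cap L^2_\mu$, the function $v^r$ is the orthogonal projection of $\hat v$ onto the subspace of functions vanishing q.e. on $P$. This subspace contains $\hat v-\min(\hat v,b\,e_P)$, where $e_P$ is the capacitary potential of $P$. As $r\downarrow0$, we have $\operatorname{cap}(P)\to0$. Hence $\min(\hat v,b\,e_P)\to0$ in $H_0^1(\Omega)$. The same holds in $L^2_\mu$, by dominated convergence along q.e. convergent subsequences. Thus $\|v^r-\hat v\|\to0$.

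Fix $r$ with $\|v^r-\hat v\|+|\langle\beta,v^r-\hat v\rangle|\le1/j$, and denote the resulting $\rho,\beta$ by $\rho_j,\beta_j$. Using $v^r$ as a competitor, we obtain from (4.2) that

$$
\liminf_{j\to\infty}\,\max_{w\in F_j}\langle\Delta\rho_j-c,w\rangle\ge\langle\nu-c,v\rangle. \tag{4.3}
$$

*Step 5: passage to the limit.* Suppose that, along a subsequence, there are maximizers $w_j\in F_j\setminus V$ of $\Delta\rho_j-c$. We may assume $w_j\to w\in F\setminus V$. By construction, $\beta_j\to\nu$ weakly as measures, and $\operatorname{supp}\beta_j$ lies within distance $1/j$ of $\operatorname{supp}\nu$.

Let $\eta_t$ be a nonnegative radial mollifier of radius $t$. Since $w_j+|x|^2/(2d)$ is subharmonic, $w_j\le\eta_t*w_j+t^2$ q.e. at distance greater than $t$ from $\partial\Omega$. For fixed $t$, we have $\eta_t*w_j\to\eta_t*w$ uniformly. Hence, for small $t$,

$$
\limsup_j\langle\Delta\rho_j,w_j\rangle\le\limsup_j\langle\beta_j,w_j\rangle\le\int(\eta_t*w+t^2)\,d\nu.
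$$

As $t\downarrow0$, the right-hand side tends to $\langle\nu,w\rangle$, because $\nu\in H^{-1}(\Omega)$ has compact support. By (4.3), $w$ maximizes $\nu-c$ on $F$. This contradicts (4.1).

Finally, $\rho_j\in H_0^1(\Omega)$ has compact support in $I\cup O$. By (S), a sufficiently fine mollification of $\rho_j$ retains the asserted property. ∎

## 5. The Bouligand generalized differential for two controls

### 5.1. Main result

Take the closure in $C^\infty(\mathbb R^d)^3$ of the set of triples

$$
(\phi,\lambda,\rho)\in C_c^\infty(I)\times C_c^\infty(O)\times C_c^\infty(I\cup O),\qquad\phi,\lambda\ge0. \tag{5.1}
$$

Let $X$ be the relatively open subset of this closure on which $\|\Delta\rho\|_\infty<1$. It is a nonempty Baire space. A triple in $X$ defines the data

$$
\psi=\psi_0-\phi,\qquad f(u)=-\lambda+u_1(1+\Delta\rho)+u_2(1-\Delta\rho). \tag{5.2}
$$

Both control loads are positive, and $f'e=1$. Moreover, $S(0)=0$ with multiplier $\lambda$.

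**Theorem 5.1.** *Under Assumption 4.1, all triples in a dense $G_\delta$ subset of $X$ satisfy $\{\phi>0\}=I(0)=I$, $\{\lambda>0\}=O$ and $\mathcal W=F(I,O)$. For these triples,*

$$
\begin{aligned}
\partial_BS(0)&=\{G_\mu f':\mu\in\mathcal M_0,\ \mu(I)=0,\ w_\mu=0\text{ in }O\},\\
\partial_B^sS(0)&=\{G_Df':D\text{ quasi-open},\ I\subset D\subset\Omega\setminus O\}.
\end{aligned}
$$

*Proof.* Choose nonnegative $\phi_j\in C_c^\infty(I)$ and $\lambda_j\in C_c^\infty(O)$ whose positivity sets are exactly $I_j$ and $O_j$. For each $j$, the condition that $\phi>0$ on $\overline{I_j}$ and $\lambda>0$ on $\overline{O_j}$ is open in $X$. It is dense, since we may add small multiples of $\phi_{j+1}$ and $\lambda_{j+1}$. If it holds for all $j$, Lemmas 3.1 b) and 3.2 b) give $\mathcal W\subset F$.

For an open $V\subset W$ meeting $F$ and for $k\in\mathbb N$, put

$$
X_{V,k}=\{(\phi,\lambda,\rho)\in X:M(\phi,f(u))\subset V\text{ for some }|u|<1/k\}.
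$$

This set is open by (S). To prove density, start from a triple in $X$ of the form (5.1). Take $j$ so large that Proposition 4.2 applies and the three supports lie in $I_j$, $O_j$ and $I_j\cup O_j$, respectively. For small $\tau>0$, consider

$$
(\phi+\tau\phi_j,\ \lambda+\tau\lambda_j,\ \rho+\tau\rho_j)\in X. \tag{5.3}
$$

By Lemma 3.1 b), its set of minimizers at $u=0$ is $F_j$. The direction $h$ with $h_1+h_2=-c\tau$ and $h_1-h_2=1$ satisfies

$$
f'h=\Delta\rho+\tau(\Delta\rho_j-c).
$$

The first term is constant on $F_j$, since $\langle\Delta\rho,w\rangle=-\int_I\rho\,dx$ there. All maximizers of $f'h$ on $F_j$ therefore lie in $V$. Lemma 3.1 c), with $u$ a small positive multiple of $h$, shows that (5.3) belongs to $X_{V,k}$. Letting $\tau\downarrow0$ proves density.

Now let $k$ run through $\mathbb N$ and $V$ through those members of a countable base of $W$ that meet $F$. By Baire's theorem, all of the above conditions hold on a dense $G_\delta$ set. On this set, Lemma 3.2 c) gives $F\subset\mathcal W$. The two formulas follow from Lemmas 3.2 a) and 2.1. ∎

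Theorem 1.1 is the case $\psi_0=0$, $O=\emptyset$ and $I=\Omega\setminus\Gamma$. Strict superharmonicity of the obstacle does not prevent the phenomenon.

*Example 5.2.* Let $\Omega$ be the unit ball, $\psi_0=-x_1^2$ and $O=\emptyset$. Let $\Gamma\subset\Omega\cap\{x_1=0\}$ be compact, with positive $\mathcal H^{d-1}$-measure and empty interior relative to the hyperplane. Assumption 4.1 holds for $I=\Omega\setminus\Gamma$. We may take $\phi$ and $\rho$ arbitrarily small in $C^2$. Then $\Delta\psi\le-1$, and both control loads are uniformly close to $1$. Still, $G_\mu f\in\partial_BS(0)\setminus\partial_B^sS(0)$ for $\mu=\mathcal H^{d-1}|_\Gamma$.

### 5.2. A lower bound for approximation

The function $w(u)$ is the derivative from [12] in direction $e$. It is also the adjoint state of [12, Thm. 5.7] for the objective $\int y\,dx$. The next result shows that no fixed finite element or reduced basis space approximates it better, in the worst case as $u\to0$, than a single line.

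**Corollary 5.3.** *Take data as in Theorem 5.1 with $O=\emptyset$ and $\operatorname{cap}(\Gamma)>0$. Put $w_-=G_I1$ and $w_+=G_\Omega1$. Every finite dimensional subspace $Y\subset H_0^1(\Omega)$ satisfies*

$$
\limsup_{D_S\ni u\to0}\operatorname{dist}_{H_0^1}(w(u),Y)\ge\kappa:=\tfrac12\|w_+-w_-\|>0.
$$

*Equality holds for $Y=\operatorname{span}\{w_++w_-\}$.*

*Proof.* We have $\kappa>0$ because $w_+>0$ in $\Omega$, whereas $w_-=0$ q.e. on $\Gamma$. Let $m=(w_++w_-)/2\in F$. Every $w\in F$ satisfies $(w,w_+)=\int w\,dx$ and $(w,w_-)=\|w_-\|^2$. Whenever $w(u_k)\rightharpoonup w\in F$, it follows that

$$
\|w(u_k)-m\|^2\to\int w\,dx-2(w,m)+\|m\|^2=\|m\|^2-\|w_-\|^2=\kappa^2.
$$

This gives the upper bound for $Y=\operatorname{span}\{m\}$.

By Theorem 5.1, we can choose $D_S\ni u_k\to0$ with $w(u_k)\rightharpoonup m$. The orthogonal projection onto a finite dimensional $Y$ is compact. Hence $\operatorname{dist}(w(u_k),Y)^2\to\kappa^2+\operatorname{dist}(m,Y)^2$. ∎

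### 5.3. An example without intermediate sets

In Theorem 5.1, the strong differential is weakly dense in the weak one, by Lemma 2.2. With two controls, this can fail as well.

**Theorem 5.4.** *Let $\Omega=B_2(0)\subset\mathbb R^2$, and let $\Gamma$ be the unit circle. There are smooth $\psi,g_1,g_2$ with $g_1,g_2>0$ such that, for $f(u)=u_1g_1+u_2g_2$, we have $A(0)=\Gamma$, $A_s(0)=\emptyset$ and*

$$
\partial_B^sS(0)=\{G_{\Omega\setminus\Gamma}f,\ G_\Omega f\},\qquad
\partial_BS(0)=\partial_B^sS(0)\cup\{G_{\tau\mathcal H^1|_\Gamma}f:0<\tau<\infty\}.
$$

*The elements with $0<\tau<\infty$ are distinct, and none has the form $G_Df$.*

*Proof.* Let $I=\Omega\setminus\Gamma$ and $O=\emptyset$, and define $w_\pm$ as above. If $w\in F$ is radial, then $\sigma_w$ is a multiple of $\mathcal H^1|_\Gamma$. The radial elements of $F$ therefore form the segment $T=[w_-,w_+]$. Its inner points are the functions $w_{\tau\mathcal H^1|_\Gamma}$, $0<\tau<\infty$, which are distinct and do not lie in $W_0$. By Lemma 3.2 a), it suffices to achieve $\mathcal W=T$ with $\phi>0$ in $I$.

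Let $N_k=\{x:||x|-1|<2^{-k}\}$, and let $Q_k$ be the rotation by $2\pi2^{-k}$. Choose $\psi_0$ radial with zero set $\overline{N_1}$. Let $X'$ be the closed subset of $X$ on which $\phi|_{N_k}$ and $\rho|_{N_k}$ are $Q_k$-invariant for every $k\ge1$. It is again a Baire space.

*Step 1: all limits are radial.* Take a triple in $X'$ with $\phi>0$ in $I$, and fix $k$. By comparison, $|S(u)|\le G_\Omega|f(u)|\le C|u|$. Since $\psi<0$ on $\overline\Omega\setminus N_k$, we have $A(u)\subset N_k$ for small $u$.

Thus $S(u)+(u_1-u_2)\rho$ solves the obstacle problem with constant load $u_1+u_2$ and with the obstacle $\psi+(u_1-u_2)\rho$ imposed only on $N_k$. This problem is $Q_k$-invariant. By uniqueness, so are $A(u)$ and $w(u)$. Every element of $\mathcal W\subset F$ is therefore invariant under all $Q_k$, and hence lies in $T$.

*Step 2: a symmetric version of Proposition 4.2.* Let $V\subset W$ be open and meet $T$. Pick $\bar w\in V\cap T\setminus\{w_-,w_+\}$. Let $E_{k,\theta}$ consist of $2^k$ equal, equally spaced closed arcs covering the fraction $\theta\in[0,1]$ of the circle $|x|=1+\frac34 2^{-k}$.

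By Šverák's theorem [16], Hausdorff convergence of complements with a bounded number of components implies γ-convergence for open subsets of a disc. Hence $G_{\Omega\setminus E_{k,\theta}}1$ is continuous in $\theta$. It equals $w_+$ for $\theta=0$, and for $\theta=1$ it tends to $w_-$ as $k\to\infty$. For large $k$, we can thus choose $\theta_k$ such that $w_k=G_{\Omega\setminus E_{k,\theta_k}}1$ has the same integral as $\bar w$. Every accumulation point of $(w_k)$ is radial and lies in $F$. Since the integral is injective on $T$, we get $w_k\to\bar w$.

Given $j$, fix $k\ge j$ with $w_k\in V$. Then $w_k\in F_j$. Let $0\le\chi\le1$ be a smooth radial cutoff supported in $N_k\setminus\overline{N_{k+1}}$ and equal to $1$ near $E_{k,\theta_k}$. Put

$$
\rho_j=2\chi G_\Omega\sigma_{w_k},\qquad\zeta=2(1-\chi)G_\Omega\sigma_{w_k}\ge0.
$$

For $w\in W$,

$$
\langle1+\Delta\rho_j,w\rangle=\langle1-2\sigma_{w_k},w\rangle-\langle\sigma_w,\zeta\rangle+\int\zeta\,dx.
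$$

Since $\langle\sigma_{w_k},\zeta\rangle=0$, inequality (2.2) shows that $w_k$ is the unique maximizer. After radial mollification, (S) gives the conclusion of Proposition 4.2 with $c=-1$. The function $\rho_j$ has the symmetries required in $X'$, because it is $Q_k$-invariant and vanishes on $N_{k+1}$.

*Step 3: conclusion.* The components of a triple in $X'$ vanish to infinite order on $\partial I$. Radial cutoffs thus show that triples of the form (5.1) are dense in $X'$. The functions $\phi_j$ can be chosen radial, so that (5.3) stays in $X'$. The proof of Theorem 5.1 now applies in $X'$, with $V$ running through the base sets that meet $T$. It yields a triple with $\phi>0$ in $I$ and $T\subset\mathcal W$. ∎

## 6. Sharpness

### 6.1. One control

**Proposition 6.1.** *If $n=1$, then $\partial_BS(u)=\partial_B^sS(u)$, and this set has at most two elements.*

*Proof.* The spaces $H_0^1(I(t))$ increase with $t$ by [12, Lem. 3.1]. The orthogonal projections onto them therefore have strong one-sided limits at $u$. By [12, Thm. 5.2], the left limit is the projection at $u$ itself. By (1.3), $S'(t)$ is the projection of $G_\Omega f'(t)$, and $f'$ is continuous. ∎

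### 6.2. The obstruction for finite dimensional families

*Proof of Theorem 1.2.* Clearly c) implies b). Assume a), and set $I=\Omega\setminus\operatorname{supp}\sigma_w$ and $O=\Omega\setminus\operatorname{supp}w$. These open sets are disjoint, because $\sigma_w$ is Lebesgue measure on $O$. Assumption 4.1 holds with $\psi_0=0$, and $w\in F(I,O)$. Theorem 5.1 gives c).

Now assume b). Denote the loads, solutions and multipliers by $\xi_k,y_k,\Lambda_k$, and put

$$
z_k=y_k-\psi\ge0,\qquad q_k=\xi_k+\Delta\psi,\qquad w_k=G_{\{z_k>0\}}1.
$$

Then $w_k\to w$ in $W$, $-\Delta z_k=q_k+\Lambda_k$, and $0\le\Lambda_k\le|q_k|$ by (3.1). Suppose that $\operatorname{supp}w\cap\operatorname{supp}\sigma_w$ contains a ball $B\Subset\Omega$ with center $x_0$. Let

$$
m_k=z_k(x_0)+\|q_k\|_{C(\overline B)}.
$$

If $m_k=0$, then $z_k$ is harmonic in $B$ and vanishes at $x_0$, so $z_k=w_k=0$ in $B$. Since $B\subset\operatorname{supp}w$, this happens only finitely often.

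For the other indices, $|\Delta z_k|/m_k\le2$ in $B$ and $z_k(x_0)/m_k\le1$. Harnack's inequality and interior estimates give a subsequence with $z_k/m_k\to z\ge0$ locally uniformly in $B$. The $q_k$ lie in a finite dimensional space, so we may also assume $q_k/m_k\to q$ in $C(\overline B)$. Thus

$$
z(x_0)+\|q\|_{C(\overline B)}=1. \tag{6.1}
$$

We have $z_k\sigma_{w_k}=0$, and the nonnegative measures $\sigma_{w_k}$ converge vaguely to $\sigma_w$. Hence $z\sigma_w=0$ in $B$. Since $z$ is continuous and $B\subset\operatorname{supp}\sigma_w$, it follows that $z=0$ in $B$.

The bounded nonnegative functions $\Lambda_k/m_k$ therefore converge weakly in $L^2(B)$ to $-q$, so $q\le0$. From $\Lambda_kw_k=0$ we obtain $\int_Bqw\,dx=0$. Thus $w$ vanishes on the open set $B\cap\{q<0\}$, which is nonempty by (6.1). This contradicts $B\subset\operatorname{supp}w$. ∎

*Remark 6.2.* The hypothesis on $\Gamma$ in Theorem 1.1 cannot be dropped. Let $\Gamma$ contain a ball $B$, and put $\mu=dx|_B$. Let $\psi\in C^2(\Omega)$, and let $f\colon\mathbb R^n\to C(\overline\Omega)$ be linear with a positive function $g$ in its range. If $G_\mu f\in\partial_BS(0)$, some γ-limit $\mu'$ of inactive sets satisfies $G_{\mu'}g=G_\mu g=:v>0$. Testing both equations with $v\varphi$, $\varphi\in C_c^\infty(\Omega)$, gives $\mu'=\mu$. This contradicts Theorem 1.2.

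### 6.3. Nonlinear control operators

The obstruction comes from the dimension of the span of the loads. It disappears in the class of nonlinear operators admitted in [12].

**Proposition 6.3.** *For $\psi=0$, there is a smooth, Lipschitz and monotone $f\colon\mathbb R^2\to C(\overline\Omega)$ with $f'(0)h=h_1+h_2$ and $\partial_BS(0)=\{G_\mu f'(0):\mu\in\mathcal M_0\}$.*

*Proof.* Let $\psi_0=0$. Let $(V_j)$ list a countable base of nonempty open subsets of $W$, each infinitely often. By Lemma 2.2 with $I=O=\emptyset$, (2.2) and (S), there are $\xi_j\in C_c^\infty(\Omega)$ with $M(0,\xi_j)\subset V_j$. Take $\chi_j\in C_c^\infty(0,\infty)$ with disjoint supports and $\chi_j(1/j)=1$, and put

$$
f(u)=u_1+u_2+\sum_j\varepsilon_j\chi_j(u_1-u_2)\xi_j.
$$

If $\varepsilon_j>0$ decreases fast enough, then $f$ is smooth and both partial derivatives take values in $[\frac12,\frac32]$. At $u=(\frac1{2j},-\frac1{2j})$, we have $M(0,f(u))=M(0,\varepsilon_j\xi_j)=M(0,\xi_j)\subset V_j$. Lemma 3.2 gives $\mathcal W=W$ and the assertion. ∎

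For background on γ-convergence and capacity as used above, see also [6].
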